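# Stein's Paradox for the Concordance Correlation Coefficient and the Mean Square Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandit and Schuller showed that a smaller mean square error ($MSE$) need not mean a larger concordance correlation coefficient ($\rho_c$). Their examples are error sequences chosen with knowledge of the gold standard. We answer the corresponding question for prediction procedures in the Gaussian linear model: can least squares be improved in both metrics at once, whatever the signal? Let $p$ be the number of coefficients, $N$ the sequence length, and $\tau^2$ the ratio of gold-standard noise variance to training noise variance. We prove that a shift-equivariant joint improvement exists if and only if $p>8+(N-2)\tau^2$. For an exact gold standard, the critical dimension of Stein's paradox thus moves from four to nine. Without equivariance the threshold drops by two, with only the case of equality left open. If the gold standard is as noisy as the training labels, no predictor improves both metrics, in any dimension. Above the threshold we give explicit joint improvements, including an asymptotically $\rho_c$-optimal one. Finally, for $p\ge3$, every predictor that is minimax and admissible for $MSE$ is less concordant than least squares at some signal.

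**Keywords:** Concordance, Mean Square Error, Shrinkage, Admissibility, Critical Dimension

## 1 Introduction

Sequence predictors are often trained with $MSE$ and then judged by $\rho_c$. Several studies report better concordance when $MSE$ is replaced as the training objective (Trigeorgis et al., 2016; Weninger et al., 2016). We ask when the conflict between the two metrics is unavoidable.

### 1.1 Literature survey: $MSE$ and $\rho_c$

Let $\iota=(1,\dots,1)/\sqrt N$, and write each $a\in\mathbb R^N$ as $a_0\iota+a_c$ with $a_c\perp\iota$. For a prediction $a$ and a gold standard $g$, we have $MSE=|a-g|^2/N$. The coefficient of Lin (1989) is

$$\rho_c(a,g)=\frac{2a_c\cdot g_c}{|a_c|^2+|g_c|^2+(a_0-g_0)^2}=1-\frac{|a-g|^2}{|a-g|^2+2a_c\cdot g_c}.\tag{1}$$

We set $\rho_c=0$ if the denominator vanishes. Pandit and Schuller (2019) used the second form to find the range of $\rho_c$ at a given $MSE$. The worst errors point from the gold standard towards its mean. A predictor does not see the gold standard, however, so this range does not tell us which combinations a procedure can achieve.

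On a training set, or under a known distribution, $\rho_c$ is maximised by inflating the least-squares predictor (Vaughn and Justice, 2015; Bottai et al., 2022). Kim et al. (2023) give the large-sample distribution of the inflated fit. Tyralis and Papacharalampous (2026) obtain an analogous trade-off for the Kling–Gupta efficiency. These results show that the optimisers of the metrics differ. To our knowledge, finite-sample domination in expected $\rho_c$ has not been studied.

### 1.2 Literature survey: Shrinkage and admissibility

For $p\ge3$, shrinkage lowers the expected $MSE$ of least squares at every signal (Stein, 1956; James and Stein, 1961). Shrinkage towards the sequence mean does so for $p\ge4$. The critical dimension three holds for a wide class of translation-invariant losses (Brown, 1966), though weighted losses can change it (Brown, 1980). Hwang (1985) studies domination under many distance-based losses at once. Brown (1971) links admissibility to the recurrence of a diffusion.

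Shrinkage is therefore the classical way to lower $MSE$, and it is also the error pattern that Pandit and Schuller found most harmful to $\rho_c$. We determine which effect prevails.

Our impossibility proofs build on the differential inequalities for the bias used by Hodges and Lehmann (1951) and Stein (1956), and on the heuristic risk expansions of Brown (1979).

## 2 Main contributions and organisation of the paper

Let $V\subseteq\mathbb R^N$ be a subspace of dimension $p\ge2$ containing the constant sequences. The signal $\theta\in V$ is unknown. The training labels $X$ and the gold standard $G$ are independent, with

$$X\sim\mathcal N(\theta,I_N),\qquad G=\theta+\tau Z',\qquad Z'\sim\mathcal N(0,I_N),\quad\tau\ge0.$$

Least squares predicts $\hat\theta=P_VX=\theta+Z$, where $Z$ is standard normal in $V$. For $p=N$, this is the raw measurement.

A *predictor* is any measurable $\delta:\mathbb R^N\to\mathbb R^N$. It is *equivariant* if $\delta(x+t\iota)=\delta(x)+t\iota$ for all $x$ and $t$. Such a predictor, like both metrics, ignores the origin of the scale. We write $\overline{MSE}(\theta,\delta)$ and $\bar\rho_c(\theta,\delta)$ for the expected metrics of $\delta(X)$ against $G$. Our problem is the following.

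*Given $V$ and $\tau$, find a predictor $\delta$, not almost everywhere equal to $\hat\theta$, such that*

$$\overline{MSE}(\theta,\delta)\le\overline{MSE}(\theta,\hat\theta)\quad\text{and}\quad\bar\rho_c(\theta,\delta)\ge\bar\rho_c(\theta,\hat\theta)\qquad\text{for all }\theta\in V.$$

We call such a $\delta$ a *joint improvement*. A predictor is *$MSE$-admissible* if no other has $\overline{MSE}$ at most as large everywhere and smaller somewhere. Put

$$\kappa:=p-8-(N-2)\tau^2.$$

**Theorem 1.**

*(a) An equivariant joint improvement exists if and only if $\kappa>0$.*

*(b) Among all predictors, a joint improvement exists if $\kappa>-2$, and none exists if $\kappa<-2$.*

*(c) No joint improvement is $MSE$-admissible.*

**Remark.**

- If $\tau\ge1$, then $\kappa\le-6$. This includes the usual setting of equally noisy training and test labels. There, every predictor that dominates least squares in $MSE$ loses concordance at some signal.
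- Let $p\ge3$. A minimax admissible predictor for $MSE$ dominates $\hat\theta$ in $MSE$. By (c), it has smaller $\bar\rho_c$ than $\hat\theta$ somewhere, even when joint improvements exist.
- Suppose $p=N$, $X$ comes from one rater, and $G$ averages $R$ other equally precise raters, so that $\tau^2=1/R$. The shortest sequences admitting an equivariant joint improvement are as follows.

| Raters $R$ | 1 | 2 | 3 | 4 | 5–7 | $\ge8$ |
|---|---|---|---|---|---|---|
| Smallest $N$ | none | 15 | 12 | 11 | 10 | 9 |

Section 3 constructs the joint improvements. Section 4 derives two inequalities that every joint improvement obeys. Section 5 deduces the impossibility statements, and Section 6 proves (c). The Gaussian identities (G1)–(G3) and Brown's theorem are stated in the appendices.

## 3 Improving both metrics, given $\kappa$ above the threshold

### 3.1 The expected $\rho_c$ of a shrinkage predictor

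Fix $\varepsilon\in\{0,1\}$ and put $\Pi a=a_c+\varepsilon a_0\iota$. For $h:(0,\infty)\to(0,1]$, let $\bar h=1-h$, $\xi=1/h-1$ and

$$\delta_h=\hat\theta-\bar h(|\Pi\hat\theta|^2)\,\Pi\hat\theta.$$

This predictor is equivariant when $\varepsilon=0$.

Let $\lambda=|\theta_c|^2$. Introduce independent variables $S,T,X_0,G_0$. Here $S$ and $T$ are the squared norms of Gaussian vectors with covariances $I_{p+1}$ and $\tau^2I_{N+1}$, whose means both have squared norm $\lambda$. Further, $X_0\sim\mathcal N(\theta_0,1)$ and $G_0\sim\mathcal N(\theta_0,\tau^2)$. Put

$$W=X_0-G_0,\quad D=S+T+W^2,\quad\Sigma=S+\varepsilon X_0^2,\quad H=S-T-W^2+2\varepsilon X_0W.$$

**Lemma 2.** *With $\xi$ and $\bar h$ evaluated at $\Sigma$,*

$$\bar\rho_c(\theta,\delta_h)=2\lambda\,\mathbb E\,\frac1{D-\xi(H-\bar h\Sigma)},$$

*and the denominator is almost surely positive.*

**Proof.** Apply (G2) to $\hat\theta_c$ and then to $G_c$ in the first form of (1). Integrability holds because $2|a_c||g_c|$ is at most the denominator in (1). We obtain $2\lambda\,\mathbb E[1/D_h]$, where

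$$D_h=\begin{cases}hS+(T+W^2)/h,&\varepsilon=0,\\ hS+\big(T+(hX_0-G_0)^2\big)/h,&\varepsilon=1.\end{cases}$$

Since $\xi-\bar h=\xi\bar h$, both cases give $D-D_h=\xi(H-\bar h\Sigma)$. ∎

### 3.2 A moment inequality valid at every signal

For integers $j\ge1$, put $\kappa_j=\kappa+2\varepsilon+4-4j$.

**Lemma 3.** *If $\kappa_j>0$, then $\mathbb E\big[(H-\kappa_j)\Sigma^{-j}D^{-2}\big]\ge0$ for every $\theta$.*

**Proof.** The hypothesis gives $\tau<1$, $p+1\ge4j+4$ and $p+1+\varepsilon>2j+6$. Hence $\Sigma^{-j-1}S^{-2}$ is integrable, and the expectations below are finite.

Adjoin variables $t,v>0$ to the data $(S,T,X_0,G_0)$. Let $Q$ be the probability measure proportional to

$$t\,v^{j-1}e^{-(tD+v\Sigma)/2}\,dt\,dv\,d\mathbb P.$$

Integrating out $t,v$ leaves a weight proportional to $\Sigma^{-j}D^{-2}$. We must therefore show $\mathbb E_QH\ge\kappa_j$. Define

$$\alpha=1-\tau^2,\quad\beta=\frac1{1+\tau^2t},\quad\zeta=\frac{1+\alpha t}{1+t},\quad y=\frac v{1+t},\quad f=\zeta v(2+y).$$

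Direct computation gives

$$(1-\alpha t)\beta=1-t\beta\le\frac1{1+t},\qquad\zeta\ge\beta=1-\tau^2t\beta.\tag{2}$$

Given the data, $t$ and $v$ are independent Gamma variables with shapes $2,j$ and rates $D/2,\Sigma/2$. Thus

$$\mathbb E_Q[tD]=4,\qquad\mathbb E_Q[f\Sigma]=\mathbb E_Q\big[\zeta(4j+2(j+1)y)\big].$$

Adding $\alpha tD+f\Sigma$ to $H$, we get $\mathbb E_QH+4\alpha=\mathbb E_Q[I_1+I_2]$, where

$$I_1=(1+\alpha t)(1+y)^2S-(1-\alpha t)T-\zeta\big(4j+2(j+1)y\big),$$

$$I_2=-(1-\alpha t)W^2+\varepsilon(2X_0W+fX_0^2).$$

We bound their conditional means given $t,v$, denoted by $\mathbb E'$.

*The first term.* By (G1),

$$\mathbb E'S=\frac{p+1}{(1+t)(1+y)}+\frac{\lambda}{(1+t)^2(1+y)^2},\qquad\mathbb E'T=(N+1)\tau^2\beta+\lambda\beta^2.$$

Put $u=1+t$ and $w=1+\tau^2t$, so that $u\ge w\ge1$ and $\alpha t=u-w$. The coefficient of $\lambda$ in $\mathbb E'I_1$ is

$$\frac{1+u-w}{u^2}-\frac{1-u+w}{w^2}=\frac{(u-w)(u^2-u+w^2-w)}{u^2w^2}\ge0.$$

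The coefficient of $y$ is $\zeta(p+1-2(j+1))\ge0$. Dropping both terms and using (2) and $p\le N$,

$$\mathbb E'I_1\ge(p+1-4j)(1-\tau^2t\beta)-(N+1)\tau^2(1-t\beta)\ge p+1-4j-(N+1)\tau^2.$$

*The second term.* If $\varepsilon=0$, then $\mathbb E'I_2\ge-\mathbb E'W^2\ge-1-\tau^2$.

If $\varepsilon=1$, put $\Omega=1+t\beta$. By (G1), the conditional laws given $t,v$ are

$$W\mid X_0\sim\mathcal N\big(\beta(X_0-\theta_0),\beta\tau^2\big),\qquad X_0\sim\mathcal N\Big(\frac{\Omega\theta_0}{\Omega+v},\frac1{\Omega+v}\Big).$$

Consequently,

$$\mathbb E'I_2=\frac{\Omega\beta+f}{\Omega+v}-(1-t\beta)\tau^2+\frac{\theta_0^2}{(\Omega+v)^2}\Big[f\Omega^2-2\beta\Omega v-(1-t\beta)\beta v^2\Big].$$

By (2), $f\ge2\beta v+\beta v^2/(1+t)$. As $\Omega\ge1$, the bracket is non-negative and the first fraction is at least $\beta$. Hence $\mathbb E'I_2\ge\beta-(1-t\beta)\tau^2=1-\tau^2$.

In both cases $\mathbb E'I_2\ge2\varepsilon-1-\tau^2$. Adding the two bounds and subtracting $4\alpha$ gives $\kappa_j$. ∎

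### 3.3 A family of joint improvements

**Theorem 4.** *Let $J\ge1$, $0<c\le\kappa_J$ and $1=c_0\ge c_1\ge\dots\ge c_J>0$. Put*

$$h(s)=\Big(\sum_{j=0}^Jc_j(c/s)^j\Big)^{-1}.$$

*Then $\delta_h$ has strictly smaller $\overline{MSE}$ than $\hat\theta$ at every $\theta$, and strictly larger $\bar\rho_c$ at every non-constant $\theta$. At constant $\theta$, both have $\bar\rho_c=0$.*

**Proof.** Since the $c_j$ are non-increasing, $s\xi(s)<c(1+\xi(s))$. Equivalently, $s\bar h(s)<c$. Lemma 2, the tangent inequality for $x\mapsto1/x$, and Lemma 3 give

$$\bar\rho_c(\theta,\delta_h)-\bar\rho_c(\theta,\hat\theta)\ge2\lambda\sum_{j=1}^Jc_jc^j\,\mathbb E\,\frac{H-\bar h\Sigma}{\Sigma^jD^2}>0\qquad\text{if }\lambda>0.$$

For the $MSE$, let $n=p-1+\varepsilon$ and $s=|\Pi\hat\theta|^2$. By Stein's identity, $N\,\overline{MSE}$ changes by

$$\mathbb E\big[s\bar h^2-2n\bar h-4s\bar h'\big].$$

We have $-s\bar h'=-s\xi'/(1+\xi)^2\le J\bar h$. The change is therefore at most $(c+4J-2n)\,\mathbb E\bar h$. This is negative, because $c+4J\le p-4+2\varepsilon<2n$. ∎

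Taking $J=c_1=1$ gives $h(s)=s/(s+c)$, a form already considered by Stein (1956), with $0<c\le\kappa+2\varepsilon$. This proves both existence claims of Theorem 1. Larger $J$ attains the best concordance possible for long sequences.

**Corollary 5.** *Let $N\to\infty$ with $\tau$ fixed, $p/N\to\mathsf p>\tau^2$ and $\lambda/N\to\mathsf s\in(0,\infty)$. Take $\varepsilon=0$, $J=\lceil\sqrt N\rceil$, $c=\kappa_J$ and $c_j=\binom{2j}j4^{-j}$. Then*

$$\bar\rho_c(\theta,\delta_h)\to\rho^*:=\frac{\mathsf s}{\sqrt{(\mathsf s+\mathsf p)(\mathsf s+\tau^2)}},\qquad\bar\rho_c(\theta,\hat\theta)\to\frac{2\mathsf s}{2\mathsf s+\mathsf p+\tau^2}<\rho^*.$$

*Every sequence of predictors, even one that knows $\lambda$, has $\limsup\inf_{|\theta_c|^2=\lambda}\bar\rho_c(\theta,\delta)\le\rho^*$.*

**Proof.** The $c_j$ are the Taylor coefficients of $(1-x)^{-1/2}$, and $c/|\hat\theta_c|^2\to(\mathsf p-\tau^2)/(\mathsf s+\mathsf p)<1$ in probability. So $h\to\sqrt{(\mathsf s+\tau^2)/(\mathsf s+\mathsf p)}$. Both limits follow from (1) and bounded convergence.

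For the upper bound, draw $\theta$ uniformly from $\{\theta\in V:\theta_0=0,\ |\theta|^2=\lambda\}$, and let $u=\hat\theta_c/|\hat\theta_c|$. Given $X$, the vector $\theta-(\theta\cdot u)u$ is rotation-invariant in dimension $p-2$. Its component along any unit vector determined by $X$ has second moment at most $\lambda/(p-2)=O(1)$. The component of $\tau Z'$ has second moment $\tau^2$. Therefore

$$\rho_c(\delta(X),G)\le\frac{|\theta\cdot u|+O_{\mathbb P}(1)}{|G_c|}\to\rho^*$$

in probability. Since $\rho_c\le1$, the claim follows. ∎

**Remark.** Take $\tau=0$ and $\mathsf p=\mathsf s=1$. The limiting pairs $(MSE,\rho_c)$ are $(1,\tfrac23)$ for least squares, $(\tfrac12,\tfrac23)$ for James–Stein, and $(2-\sqrt2,\tfrac1{\sqrt2})$ for Corollary 5. The limiting square-root factor is the one known from constrained Bayes estimation (Louis, 1984; Ghosh, 1992).

## 4 Conditions on the bias, given a joint improvement

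From now on, $\delta$ is a joint improvement. Put

$$\gamma=\delta(X)-\hat\theta,\qquad q(\theta)=\mathbb E|\gamma|^2,\qquad b(\theta)=P_V\mathbb E\gamma,$$

$$r=|\theta_c|,\qquad\nu=\theta_c/r,\qquad d=p-1,\qquad K=p+2+(N-2)\tau^2.$$

Note that $\kappa=2(d-2)-K$. Constants $C$ may depend on $N,p,\tau,\delta$ and on fixed auxiliary choices. They never depend on $\theta$ or on the indices $k,n$.

**Lemma 6.** *We have $0<q\le4p$, the field $b$ has bounded derivatives of every order, and*

$$|b|^2\le q\le-2\operatorname{div}b.\tag{3}$$

*For every $M>0$, the following holds whenever $r$ is sufficiently large:*

$$|b|^2+2\operatorname{div}b-\frac Kr\,\nu\cdot b+\mathcal Rb\le Cr^{-3/8}q+Cr^{-M}.\tag{4}$$

*Here $\mathcal Rb=\sum r^{-i}B_{il}(\nu):\nabla^lb$ is a finite sum over $i\ge1$, $i+l\ge2$, with polynomial tensors $B_{il}$. Its formal adjoint maps each function of $r$ to a field of the form $\varrho(r)\nu$.*

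**Proof.** The $MSE$ condition reads $\mathbb E|Z+\gamma|^2\le p$, so $q\le4p$. Also $q>0$, since $\gamma$ is not almost everywhere zero. Now (G3) gives the smoothness of $b$ and $\mathbb E[Z\cdot\gamma]=\operatorname{div}b$. This proves (3).

Let $E=\hat\theta-G=Z-\tau Z'$. Write $D$ and $D'$ for the denominators in (1) at $\hat\theta$ and at $\delta(X)$, and put $L=|E|^2/D$. Then $D'=D+2\gamma\cdot(E+G_c)+|\gamma|^2$. Where $D,D'>0$, we have exactly

$$\Delta:=2r^2\big[\rho_c(\hat\theta,G)-\rho_c(\delta(X),G)\big]=\frac D{D'}\Big[\Gamma\cdot\gamma+\frac{2r^2(1-L)}D|\gamma|^2\Big],\tag{5}$$

where $\Gamma=(4r^2/D)\big(E-L(E+G_c)\big)$.

*Truncation.* Let $\mathcal E=\{|Z|,|Z'|\le r^{1/8}\}$. The probability of its complement decays faster than every power of $r$, and $\Delta\ge-4r^2$ always. On $\mathcal E$, for large $r$,

$$D=2r^2\big(1+O(r^{-7/8})\big),\qquad L=O(r^{-7/4}),\qquad|\Gamma|\le Cr^{1/8},\qquad D'>0.$$

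On $\mathcal F=\mathcal E\cap\{|\gamma|\le\sqrt r\}$ we have $D/D'=1+O(|\gamma|/r)$, and so

$$\Delta\ge\Gamma\cdot\gamma+(1-Cr^{-1/2})|\gamma|^2.$$

On $\mathcal E\setminus\mathcal F$ the bracket in (5) is positive, so $\Delta\ge0\ge\Gamma\cdot\gamma-Cr^{-3/8}|\gamma|^2$. Since $\mathbb E\Delta\le0$,

$$\mathbb E[\Gamma\cdot\gamma;\mathcal E]+\mathbb E[|\gamma|^2;\mathcal F]\le Cr^{-3/8}q+Cr^{-M}.\tag{6}$$

*The quadratic term.* We have $\mathbb E[|\gamma|;\mathcal F^c]\le q/\sqrt r+Cr^{-M}$. Thus

$$\mathbb E[|\gamma|^2;\mathcal F]\ge|\mathbb E[\gamma;\mathcal F]|^2\ge|b|^2-Cq/\sqrt r-Cr^{-M}.$$

*The linear term.* The vector $\Gamma/r$ is a rational function of $(\nu,Z/r,Z'/r)$ whose denominator equals one at $Z=Z'=0$. Taylor expansion to a sufficiently high order gives $\Gamma=\sum_ir^{-i}\Gamma_i+O(r^{-M})$ on $\mathcal E$. The $\Gamma_i$ are polynomials in $(\nu,Z,Z')$, with

$$\Gamma_0=2E,\qquad\Gamma_1=-2\big(\nu\cdot(Z+\tau Z')\big)E-|E|^2\nu.$$

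Let $\bar\Gamma_i$ be the average of $\Gamma_i$ over $Z'$. It lies in $V$, by reflection of the $V^\perp$ component of $Z'$. As $\gamma$ is independent of $Z'$, the Cauchy–Schwarz inequality gives

$$\mathbb E[\Gamma\cdot\gamma;\mathcal E]=\sum_ir^{-i}\,\mathbb E[\bar\Gamma_i\cdot\gamma]+O(r^{-M}).$$

Here $\bar\Gamma_0=2Z$ and

$$\mathbb E\bar\Gamma_1=-\big(2(1-\tau^2)+p+N\tau^2\big)\nu=-K\nu.$$

By (G3), the sum equals $2\operatorname{div}b-K\nu\cdot b/r+\mathcal Rb$, where $B_{il}=\mathbb E[\nabla_Z^l\bar\Gamma_i]/l!$. Substitution in (6) proves (4).

Finally, $\mathcal R$ is invariant under translations along $\iota$, and under orthogonal maps of $V$ sending $\iota$ to $\pm\iota$. Its adjoint sends a function of $r$ to a field with these symmetries. Every such field has the form $\varrho(r)\nu$. ∎

## 5 Why $MSE$ reduction costs concordance below the threshold

Inequality (3) forces the bias to point inwards on average. Inequality (4) charges for inward bias at the rate $K/r$. We show that the two are incompatible below the threshold.

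Fix a smooth non-decreasing $\eta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi_k(s)=\eta(s-k)-\eta(s-k-1)$. This function is non-negative and supported in $[k,k+2]$.

### 5.1 Equivariant predictors

**Theorem 7.** *If $\kappa\le0$, there is no equivariant joint improvement.*

**Proof.** For equivariant $\delta$, both $b$ and $q$ depend only on $\theta_c$. Let $\langle\cdot\rangle$ be the average over the sphere $|\theta_c|=r=e^s$, and put

$$\phi(s)=-r\langle\nu\cdot b\rangle,\qquad\bar q(s)=r^2\langle q\rangle.$$

The divergence theorem gives $r^2\langle\operatorname{div}b\rangle=-\phi'-(d-2)\phi$. By (3),

$$\phi^2\le\bar q\le2\phi'+2(d-2)\phi.\tag{7}$$

Hence $r^{d-2}\phi$ increases strictly from its limit $0$ at $r=0$. In particular $\phi>0$, and

$$\phi\ge\frac{r^{2-d}}C\ \ (r\ge1),\qquad\sup_{[k,k+2]}\phi\le C\inf_{[k+2,k+3]}\phi,\qquad\int_k^{k+2}\bar q\,ds\le C\sup_{[k,k+2]}\phi.\tag{8}$$

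Moreover $\phi\le2(d-2)$, since otherwise (7) would make $\phi$ blow up at a finite $s$.

Take $M=d+1$ and $k$ large. Multiply (4) by $w=r^{2-d}\chi_k(s)$ and integrate over $\theta_c$. We have $\mathcal R^*w=\varrho(r)\nu$ with $|\varrho|\le Cr^{-d}$. So the term $\mathcal Rb$ contributes at most $Ce^{-k}\sup_{[k,k+2]}\phi$ in absolute value. Bounding the right side of (4) by (8), we obtain

$$\int\big[\chi_k(\phi^2-\kappa\phi)+2\chi_k'\phi\big]ds\le Ce^{-3k/8}\sup_{[k,k+2]}\phi.\tag{9}$$

With $A_k=\int\eta'(s-k)\phi(s)\,ds>0$, this gives

$$\int\chi_k(\phi^2-\kappa\phi)\,ds+2(A_k-A_{k+1})\le Ce^{-3k/8}A_{k+2}.\tag{10}$$

Since $\phi$ is bounded, summing over $k$ yields

$$\sup_n\int_0^n(\phi^2-\kappa\phi)\,ds<\infty.\tag{11}$$

Now let $\kappa\le0$. Then $\int_0^\infty\phi^2ds<\infty$, so $A_k\to0$. There are therefore arbitrarily large $k$ with $A_k=\max_{j\ge k}A_j$. For such $k$, drop the non-negative integral in (10) and sum from $k$ to infinity. This gives $2A_k\le Ce^{-3k/8}A_k$, which is impossible for large $k$. ∎

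**Remark.** The bound (11) holds for every $\kappa$. For $\varepsilon=0$ and $h(s)=s/(s+c)$ with $c>0$, identity (G2) gives $\phi\to c$. This predictor is thus a joint improvement exactly when $c\le\kappa$.

### 5.2 Arbitrary predictors

**Theorem 8.** *If $\kappa<-2$, there is no joint improvement.*

**Proof.** Choose $\mu\in(1,2)$ with $2\mu\le-\kappa$, and take $M=4d/(\mu-1)$. For a large integer $n$, put

$$\Lambda=e^n,\qquad k_0=\Big\lceil\frac{(\mu-1)n}{2d}\Big\rceil,\qquad\psi(\theta_0)=\operatorname{sech}(\theta_0/\Lambda).$$

Each derivative of $\psi$ is bounded in absolute value by $C\psi/\Lambda$. Now let $\langle\cdot\rangle$ be the average over $|\theta_c|=r=e^s$, followed by integration against $\psi\,d\theta_0$. Thus $\langle1\rangle=\pi\Lambda$. Define $\phi$ and $\bar q$ by the same formulas as before.

*Consequences of (3).* Integration by parts in $\theta_0$ gives

$$r^2\langle\operatorname{div}b\rangle=-\phi'-(d-2)\phi+O\big(r^2\langle|b|\rangle/\Lambda\big).$$

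The last term is at most $\frac14r^2\langle|b|^2\rangle+Cr^2/\Lambda$ in absolute value. Therefore

$$\frac{\phi^2}{2\pi\Lambda}\le\frac{\bar q}2\le2\phi'+2(d-2)\phi+\frac{Cr^2}\Lambda.\tag{12}$$

For a large fixed $C_1$, the function $\tilde\phi=\phi+C_1r^2/\Lambda$ satisfies $\bar q/2\le2\tilde\phi'+2(d-2)\tilde\phi$. So $\tilde\phi$ is positive and obeys (8). The constants do not depend on $n$, because $\psi\ge\operatorname{sech}\theta_0$.

For $s\le n+3$, (12) shows that $y=\phi/\Lambda$ satisfies $y'\ge y^2/C-C$. Since $y$ does not blow up, $y\le C$ for $s\le n+2$. Hence

$$\tilde\phi\le C\Lambda\qquad(s\le n+2).\tag{13}$$

*Consequences of (4).* For $k\ge k_0$, put $\chi=e^{-\mu(s-k)}\chi_k$ and integrate (4) against $r^{2-d}\chi\psi$. Compared with (9), four things change.

- The extra term in $\langle\operatorname{div}b\rangle$ is absorbed by $|b|^2$, at the cost $Ce^{2k}/\Lambda$.
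- Terms of $\mathcal R^*$ that differentiate $\psi$ contribute at most $C\int_k^{k+2}r\langle|b|\rangle\Lambda^{-1}ds$. This is at most $Ce^{-2k}\int_k^{k+2}\bar q\,ds+Ce^{2k}/\Lambda$.
- The term $r^{-M}$ contributes $C\Lambda e^{(2-M)k}\le Ce^{2k}/\Lambda$, since $Mk\ge2n$.
- Replacing $\phi$ by $\tilde\phi$ costs $Ce^{2k}/\Lambda$.

Dropping the remaining quadratic term, we get

$$\int(2\chi'-\kappa\chi)\tilde\phi\,ds\le Ce^{-3k/8}\sup_{[k,k+2]}\tilde\phi+\frac{Ce^{2k}}\Lambda.$$

Our choice of $\mu$ gives $2\chi'-\kappa\chi\ge2e^{-\mu(s-k)}\chi_k'$. With $A_k=\int\eta'(s-k)e^{-\mu s}\tilde\phi\,ds$, it follows that

$$A_k-A_{k+1}\le Ce^{-3k/8}A_{k+2}+Ce^{(2-\mu)k}/\Lambda.\tag{14}$$

Let $A^*=\max_{k_0\le k\le n+1}A_k$. By (13), $A_n$ and $A_{n+1}$ are at most $C\Lambda^{1-\mu}$. Summing (14) from any index $k\ge k_0$ up to $n-1$ shows that

$$A^*\le C\Lambda^{1-\mu}+Ce^{-3k_0/8}A^*.$$

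For large $n$, therefore, $A^*\le C\Lambda^{1-\mu}$. But (8) gives $A_{k_0}\ge e^{-dk_0}/C\ge\Lambda^{(1-\mu)/2}/C$. As $\mu>1$, this is a contradiction for large $n$. ∎

Theorems 4, 7 and 8 prove parts (a) and (b) of Theorem 1.

## 6 Why $MSE$-optimal predictors fail, even above the threshold

Admissibility for $MSE$ requires a minimum amount of shrinkage at large signals. We show that $\rho_c$ never permits that much.

**Theorem 9.** *No joint improvement is $MSE$-admissible.*

**Proof.** By Theorem 8 we may assume $\kappa\ge-2$. Then $p\ge6$ and $p+2\le K\le2(p-2)$.

Let $\langle\cdot\rangle$ now be the average over the full sphere $|\theta|=e^s$ in $V$. Put $\phi=-\langle\theta\cdot b\rangle$ and $\bar q=e^{2s}\langle q\rangle$. Then (7) holds with $p$ in place of $d$. Hence $0<\phi\le2(p-2)$ and $\int_k^{k+2}\bar q\,ds\le C$.

*Step 1: a ceiling on shrinkage.* We claim that

$$\bar\phi:=\limsup_{n\to\infty}\frac1n\int_0^n\phi\,ds<p-3.\tag{15}$$

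Let $\Theta$ be a smooth $[0,1]$-valued function of $\theta/|\theta|$ that vanishes near $\pm\iota$. On its support, $r\ge|\theta|/C$. Add $\Theta$ times (4), with $M=3$, to $1-\Theta$ times the inequality $|b|^2+2\operatorname{div}b\le0$. Integrate against $|\theta|^{2-p}\chi_k(s)$. Since $b$ is bounded, integration by parts bounds the $\mathcal R$ term by $Ce^{-k}$. For large $k$ we obtain

$$\int\chi_k\big[\langle F\rangle-2\phi'-2(p-2)\phi\big]ds\le Ce^{-3k/8},\qquad F=|\theta|^2\Big(|b|^2-\frac{K\Theta}r\nu\cdot b\Big).\tag{16}$$

The vector $\nu/r$ is the sum of $\theta/|\theta|^2$ and a vector orthogonal to $\theta$ of length $|\theta_0|/(r|\theta|)$. Completing squares in both components,

$$F\ge\Big(\frac{K\Theta}2-\theta\cdot b\Big)^2-\frac{K^2}4\Big(1+\frac{\theta_0^2}{r^2}\Big).$$

Also $\langle\theta_0^2/r^2\rangle=1/(p-3)$, the mean of a ratio of independent $\chi^2_1$ and $\chi^2_{p-1}$ variables. Sum (16) up to $n$, divide by $n$, and apply Jensen's inequality. Letting $n\to\infty$ gives

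$$\Big(\bar\phi+\frac{K\langle\Theta\rangle}2\Big)^2-2(p-2)\bar\phi\le\frac{K^2}4\Big(1+\frac1{p-3}\Big).$$

Letting $\langle\Theta\rangle\to1$, we get

$$\bar\phi\big(\bar\phi+K-2(p-2)\big)\le\frac{K^2}{4(p-3)}\le\frac{(p-2)^2}{p-3}.$$

If $\bar\phi\ge p-3$, the left side is at least $3(p-3)$. This exceeds the right side for $p\ge6$, proving (15).

*Step 2: inadmissibility.* Suppose $\delta$ is $MSE$-admissible. By projection and the Rao–Blackwell theorem, it is almost everywhere a $V$-valued function of $\hat\theta$. Its risk is bounded, so Appendix B gives $\gamma=\nabla\log m(\hat\theta)$.

The function $\log m+|x|^2/2$ is a log-Laplace transform, hence convex. Therefore

$$\nabla\log m(x)\cdot z\le|z|^2+\nabla\log m(x+z)\cdot z.$$

Take positive parts and average over standard normal $z$. Since $q\le4p$, this gives $|\nabla\log m|\le3p\sqrt{2\pi}$. So $\ell(\theta)=\mathbb E\log m(\theta+Z)$ satisfies $|\ell-\log m|\le C$ and $\nabla\ell=b$.

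For unit vectors $\omega$, let $u(s,\omega)=\ell(e^s\omega)-\langle\ell\rangle(s)$. The Poincaré inequality on the sphere gives $\langle u^2+(\partial_su)^2\rangle\le\bar q$. Hence

$$\Big\langle\sup_{s\in[k,k+1]}u^2\Big\rangle\le2\int_k^{k+1}\bar q\,ds\le C.$$

Summing with weights $k^{-2}$ shows that $u(s,\omega)=o(s)$ for almost every $\omega$. Since $\langle\ell\rangle'=-\phi$, (15) implies $m(t\omega)\ge t^{-(p-5/2)}$ for almost every $\omega$ and all sufficiently large $t$. Thus

$$I(\omega):=\int_1^\infty\frac{dt}{t^{p-1}m(t\omega)}<\infty\qquad\text{for almost every }\omega.$$

For any $j$ as in Appendix B, the Cauchy–Schwarz inequality along each ray gives

$$\int|\nabla j|^2m\,dx\ge\int\frac{d\omega}{I(\omega)}>0.$$

This contradicts (17). ∎

**Remark.** The James–Stein predictors shrink towards zero with constant $p-2>0$, or towards the mean with constant $p-3>0$. With or without the positive part, (G2) and Fatou's lemma give $\liminf\phi\ge p-3$. By (15) and Theorem 8, they are never joint improvements. Each lowers the expected $MSE$ everywhere and the expected $\rho_c$ somewhere.

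## 7 Concluding remarks

In the Gaussian linear model, the number $p-(N-2)\tau^2$ decides whether $MSE$ and $\rho_c$ can be improved together. With a precise gold standard and enough coefficients, moderate shrinkage improves both. With a noisy gold standard, any uniform gain in $MSE$ costs concordance at some signal. In all cases, a predictor that beats least squares in $MSE$, and cannot be beaten further, falls below least squares in $\rho_c$ somewhere.

The case $\kappa=-2$ for non-equivariant predictors remains open; for $\tau=0$ it is $p=6$. Our proofs use isotropic Gaussian noise and a fixed design. Correlated noise, and other error norms in place of $MSE$, are natural next problems.

## Appendix A. Gaussian identities

Let $Y\sim\mathcal N(\mu,\sigma^2I_n)$, with $\sigma\ge0$.

**(G1)** Weighting the law of $Y$ by $e^{-t|Y|^2/2}$ gives the law $\mathcal N(\beta\mu,\beta\sigma^2I_n)$ times the mass $\beta^{n/2}e^{-t\beta|\mu|^2/2}$, where $\beta=1/(1+t\sigma^2)$. This follows by completing the square.

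**(G2)** (See Bock, 1975.) Let $Y^+\sim\mathcal N((\mu,0,0),\sigma^2I_{n+2})$. If $F\ge0$ and $\mathbb E[|Y|F(|Y|^2)]<\infty$, then

$$\mathbb E[YF(|Y|^2)]=\mu\,\mathbb EF(|Y^+|^2).$$

For $F(x)=e^{-tx/2}$ this is (G1). Uniqueness of Laplace transforms and truncation give the general case.

**(G3)** Let $Z$ be standard normal in $V$. Suppose $g:V\to V$ has $\mathbb E|g(\theta+Z)|^2$ bounded in $\theta$. Then $b(\theta)=\mathbb Eg(\theta+Z)$ has bounded derivatives of every order. For each polynomial $B:V\to V$,

$$\mathbb E[B(Z)\cdot g(\theta+Z)]=\sum_l\frac1{l!}\,\mathbb E[\nabla^lB(Z)]:\nabla^lb(\theta),$$

where the colon denotes full tensor contraction. This follows by differentiating the Gaussian density and expanding $B$ in Hermite polynomials. The case $B(Z)=Z$ is Stein's identity. In Section 4 we apply it to $g(x)=\mathbb E[P_V\gamma\mid\hat\theta=x]$, which does not depend on $\theta$.

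## Appendix B. Brown's necessary condition for admissibility

We use the following part of Brown (1971, Sections 3–5). Consider an estimator of the mean of $\mathcal N(\theta,I_p)$ that has bounded risk and is admissible under squared error. It equals $x+\nabla\log m(x)$ almost everywhere, where $m$ is the everywhere finite convolution of the standard normal density with a non-zero, non-negative measure. Moreover,

$$\inf_j\int|\nabla j|^2m\,dx=0.\tag{17}$$

The infimum is over continuous, piecewise differentiable $j$ with $j\ge1$ on the unit ball and $j(x)\to0$ as $|x|\to\infty$.
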